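\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{{\ensuremath{\mathbb{R}}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\let\P\undefined
\DeclareMathOperator{\P}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\let\leqa\lesssim
\let\geqa\gtrsim
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{{\it No Need to Be Gaussian}\/:\\\LARGE Costa's Corner Point of Additive and Finite {\sf Z}-Interference Channels with Positive Transition Laws}
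\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The corner point of a {\sf Z}-interference channel at which the interfered user has maximal rate is determined without Gaussian assumptions. For real additive channels with closed input alphabets, power constraints, and noises of finite entropy and finite logarithmic moment, decoding the whole interference is optimal whenever the noise density at the interfered receiver is positive. If moreover the two noises have the same self-decomposable law (Gaussian, Laplace or Cauchy, for instance), both corner points of the two-sided channel are obtained. For every finite {\sf Z}-interference channel with positive transition probabilities to the interfered receiver, the corner point is given by a single-letter Han--Kobayashi formula. Without positivity, that formula can fail by an arbitrarily large amount.
\end{abstract}

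\section{Introduction}

Costa~\cite{Costa85} asserted that when one user of a Gaussian interference channel transmits at capacity, the other must slow down until both receivers can decode it, however weak the (nonzero) interference is. A gap in the proof was found by Sason~\cite{Sason04}. It was closed by Polyanskiy and Wu~\cite{PW} and by Bustin \textit{et al.}~\cite{Bustin}, and Gohari and Nair~\cite{GohariNair} later sharpened the outer bound near this corner.

Rioul~\cite{Rioul} splits the corner condition into two properties: an output is \emph{almost Gaussian}, and an addition is \emph{almost lossless}. His Fork Lemma, which carries the second property from one user to the other, is valid for any noise. The rest of his argument needs Gaussian noise and a Gaussian optimal input. This suggests a question: \emph{is Costa's corner a Gaussian phenomenon at all, or is the fork enough?}

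We show that a letter-by-letter version of the Fork Lemma can replace all the Gaussian ingredients, provided that the channel to the interfered receiver is positive. The results are as follows.
\begin{itemize}
\item Costa's assertion holds on the additive {\sf Z}-channel with any positive noise density of finite entropy and finite logarithmic moment. Peak limits and finite constellations are allowed (Proposition~\ref{additive}).
\item If the two noises also have the same self-decomposable law, both corners of the two-sided channel are determined, for all interference strengths (Proposition~\ref{every}).
\item On finite {\sf Z}-channels with positive transition probabilities to the interfered receiver, only an explicit part of the interference has to be decoded. The Han--Kobayashi scheme~\cite{HK} is then optimal at Costa's corner (Proposition~\ref{finite}).
\item The last statement is false without positivity (Proposition~\ref{counter}).
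\end{itemize}

Outside the power-constrained Gaussian case, the closest earlier result we know is a modulo-$3$ additive example with a noiseless first link~\cite[Sec.~4]{PW}. The corner is also known for classes whose entire capacity region is known, such as those of El~Gamal and Costa~\cite{EC} and of Liu and Goldsmith~\cite{LG}. These rely on determinism or on invariance conditions that are not needed here. The Han--Kobayashi region as a whole is not optimal for finite {\sf Z}-channels~\cite{NXY}.

\section{Definitions and Notations}

Senders $1$ and $2$ have inputs $X\in\cX$ and $S\in\cS$, and receivers $1$ and $2$ observe $V$ and $Y$. The channel is memoryless, and $W(\cdot|x,s)$ is the law of $Y$ given the inputs. Boldface denotes vectors of length $n$, and $\bY_{\!A}=(Y_i)_{i\in A}$. Logarithms are natural. We consider two models.

\begin{definition}[Additive Model]
For $a,b\geq0$,
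\begin{equation}
\begin{split}
V&=X+\sqrt b\,S+Z_1\\
Y&=\sqrt a\,X+S+Z_2 .
\end{split}
\end{equation}
Each noise has a density, a finite differential entropy, and $\E\log(1+Z_j^2)<\infty$. The density $f$ of $Z_2$ is positive almost everywhere. The alphabets $\cX,\cS$ are closed subsets of $\R$ with at least two points, and codewords satisfy $\|\bX\|^2\leq nP_1$ and $\|\bS\|^2\leq nP_2$, where $P_1>\min_\cX x^2$ and $P_2>\min_\cS s^2$. The {\sf Z}-channel is the case $b=0$.
\end{definition}

We write $\cP_1$ for the set of laws on $\cX$ with second moment at most $P_1$, and define $\cP_2$ likewise. Both sets are convex and weakly compact. A pure peak or constellation constraint corresponds to a bounded alphabet and a large $P_j$.

\begin{definition}[Finite Model]
All alphabets are finite, $W(y|x,s)>0$ for all $x$, $s$ and $y\in\cY$, and
\begin{equation}\label{degraded}
P(v|x,s)=\sum_y W(y|x,s)\,G(v|x,y)
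\end{equation}
for some transition matrix $G$. The {\sf Z}-channel is the case where $G$ does not depend on $y$; its first link $G(v|x)$ is arbitrary.
\end{definition}

Messages are independent and uniform, encoders are deterministic, and the capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. Let $C_2$ be the largest $R_2$ in the region. The \emph{corner point} $(C'_1,C_2)$ has the largest $R_1$ among the points with $R_2=C_2$.

A \emph{corner sequence} is a sequence of codes with $n\to\infty$, vanishing error probabilities, and rates tending to $(C'_1,C_2)$. All asymptotic statements refer to such a sequence. As in~\cite{Rioul}, $A_n\leqa B_n$ and $B_n\geqa A_n$ mean that $A_n\leq B_n+o(n)$. The data processing inequality is abbreviated DPI.

\section{Preliminaries}

The following continuity property is of a standard kind.

\begin{lemma}\label{cont}
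Let $Z$ be either noise of the additive model, and let $\mathsf I_Z(P)=I(X;X+Z)$ for $X\sim P$ independent of $Z$. Then $\mathsf I_Z(P)\leq c+\log(1+\E X^2)$ for a constant $c$, and $\mathsf I_Z$ is weakly continuous on each set $\{P:\E X^2\leq M\}$.
\end{lemma}

\begin{IEEEproof}
We have $\mathsf I_Z(P)=h(X+Z)-h(Z)$. Up to an additive constant, this equals
\begin{equation}
\E\log\bigl(1+(X+Z)^2\bigr)-D(P_{X+Z}\|\mathrm{Cauchy}).
\end{equation}
The inequality $1+(x+z)^2\leq2(1+x^2)(1+z^2)$ gives the bound. It also gives uniform integrability, so the first term is continuous on the stated set. Divergence is weakly lower semicontinuous, so $\mathsf I_Z$ is upper semicontinuous there. Being a mutual information, it is also lower semicontinuous.
\end{IEEEproof}

We use the saddle-point property of capacity~\cite{Kemperman}. Suppose that an input law attains the finite maximum $C$ of mutual information over a convex set, and let $Q$ be its output law. Then
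\begin{equation}\label{saddle}
\int D(P_{Y|S=s}\|Q)\,\pi(ds)\leq C
\end{equation}
for every $\pi$ in the set, and all maximizers have the same output law $Q$.

In the additive model, $C_2=\max_{\cP_2}\mathsf I_{Z_2}>0$. Let $S^*$ be a maximizer, $Q$ the law of $S^*+Z_2$, and $Q_x$ the translate of $Q$ by $\sqrt a\,x$. In the finite model, $C_2$ is the largest capacity of the channels $W(\cdot|x,\cdot)$, and $Q_x>0$ denotes the optimal output law of $W(\cdot|x,\cdot)$. Optimal inputs need not be unique in either model.

\begin{definition}[AM and AD properties]
We say that $\bY$ is \emph{almost memoryless} (AM) if
\begin{equation}
D_n=\E D\Bigl(P_{\bY|\bX}\Big\|\prod_i Q_{X_i}\Bigr)\leqa0 .
\end{equation}
A discrete variable $B$ is \emph{almost decodable} (AD) from $O$ if $H(B|O)\leqa0$.
\end{definition}

The AM property takes the place of almost Gaussianity. For good codes it goes back to Shamai and Verd\'u~\cite{SV}.

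\begin{lemma}\label{maxrate}
In both models, $\bS$ is AD from $\bY$, $I(\bS;\bY|\bX)\geqa nC_2$, and $\bY$ is AM.
\end{lemma}

\begin{IEEEproof}
The first claim is Fano's inequality. The other two follow from $D_n\geq0$ and
\begin{subequations}
\begin{align}
nC_2&\leqa I(\bS;\bY)\leq I(\bS;\bY|\bX)\qquad\text{(Fano)}\\
&=\sum_i\E D\bigl(W(\cdot|X_i,S_i)\|Q_{X_i}\bigr)-D_n\\
&\leq nC_2-D_n .
\end{align}
\end{subequations}
The last step is~\eqref{saddle}. It is applied to point masses in the finite model, and to the average of the laws of the $S_i$ in the additive model.
\end{IEEEproof}

The next lemma is the wringing device of Dueck and Ahlswede~\cite{Dueck,Ahlswede}, also used for pinning in inference~\cite{Montanari}.

\begin{lemma}\label{pin}
Let $B,\xi_1,\ldots,\xi_n$ take finitely many values, let $O$ be arbitrary, and let $m\geq1$ be an integer. There is a set $T$ with $|T|<m$ such that, for every $i$,
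\begin{equation}
I(\xi_i;B|O,\xi_T)\leq H(B|O)/m .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Otherwise, start from $T=\emptyset$ and add a violating index $m$ times. The chain rule gives $I(\xi_T;B|O)>H(B|O)$, which is impossible.
\end{IEEEproof}

\section{A Local Fork Lemma}

The Fork Lemma of~\cite{Rioul} rests on the fact that the two users lose the same amount of information to each other:
\begin{equation}
\begin{split}
I(\bX;\bS|\bY)&=I(\bX;\bY|\bS)-I(\bX;\bY)\\
&=I(\bS;\bY|\bX)-I(\bS;\bY).
\end{split}
\end{equation}
This loss is $o(n)$ because $\bS$ is AD. We wish to draw a conclusion about a single letter. The difficulty is that the other outputs may already determine $S_i$, which leaves nothing to lose.

The remedy is to erase $o(n)$ outputs. A code at capacity has no margin, so each remaining output then looks like a fresh use of the channel (compare~\cite{Peleg}), while $\bS$ is still AD.

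In the finite model let $\xi_i=X_i$. In the additive model $\xi_i$ is a quantized version of $X_i$. The quantizer has finitely many levels and tends to the identity uniformly on compact sets as $n\to\infty$.

\begin{lemma}[Local Fork Lemma]\label{fork}
One can choose the quantizer and sets $A,T\subset\{1,\ldots,n\}$, with $|A|\geqa n$ and $H(\xi_T)\leqa0$, so that the variables $O_i=(\bY_{\!A\setminus\{i\}},\xi_T)$ satisfy
\begin{subequations}
\begin{align}
\sum_{i\in A}\E D\bigl(P_{Y_i|X_i,O_i}\|Q_{X_i}\bigr)&\leqa0,\label{fresh}\\
\sum_{i\in A}I(\xi_i;S_i|O_i,Y_i)&\leqa0.\label{lossless}
\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Choose integers $\ell\geq1$ with $\ell=o(n)$ and $D_n/\ell\to0$. Let $d_k$ be the average of $\E D(P_{\bY_{\!A}|\bX}\|\prod_{i\in A}Q_{X_i})$ over all sets $A$ of size $k$. Since $d_{n-\ell}\geq0$ and $d_n=D_n$, some $k>n-\ell$ has $d_k-d_{k-1}\leq D_n/\ell$. Take $A$ uniformly at random among the sets of this size. By the chain rule,
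\begin{equation}\label{first}
\sum_{i\in A}\E D\bigl(P_{Y_i|\bX,\bY_{\!A\setminus\{i\}}}\|Q_{X_i}\bigr)
\end{equation}
has mean $k(d_k-d_{k-1})=o(n)$. Since the channel is memoryless,
\begin{equation}
H(\bS|\bY_{\!A})\leq H(\bS|\bY)+\sum_{i\notin A}I(X_i,S_i;Y_i).
\end{equation}
The right side has mean $o(n)+O(\ell)$, because the sum over all $i$ is $O(n)$ (by Lemma~\ref{cont} in the additive model). We can therefore fix $A$ so that both~\eqref{first} and $H(\bS|\bY_{\!A})$ are $o(n)$.

Choose integers $m\geq 1$ with $m=o(n)$ and $H(\bS|\bY_{\!A})/m\to0$. In the additive model, take a quantizer with at most $n/m$ levels. Lemma~\ref{pin} with $B=\bS$ and $O=\bY_{\!A}$ gives a set $T$ satisfying~\eqref{lossless}. The entropy $H(\xi_T)$ is at most $m\log(n/m)$ or $m\log|\cX|$, hence $o(n)$.

Finally, $(X_i,O_i)$ is a function of $(\bX,\bY_{\!A\setminus\{i\}})$. By convexity of divergence, the sum in~\eqref{fresh} is at most~\eqref{first}.
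\end{IEEEproof}

We call the conditional law of $(X_i,S_i)$ given $O_i$, with $i$ uniform in $A$, the \emph{local law}. It is a random probability measure, and the two inputs may be dependent under it. Given $(X_i,S_i,O_i)$, the output $Y_i$ still has law $W(\cdot|X_i,S_i)$.

\section{Costa's Corner Point in Additive Noise}

In~\cite{PW,Rioul} the code of user $2$ is replaced by a Gaussian vector through a coupling, and the proof ends with a concavity property of entropy under Gaussian smoothing. We use instead the following one-letter rigidity statement.

\begin{lemma}\label{rigid}
Let $X,S$ be real random variables, possibly dependent. Let $Z$ be independent of $(X,S)$ with density $f>0$ a.e., and let $Y=X+S+Z$. Suppose that
\begin{enumerate}
\item[(a)] $S+Z$ is independent of $X$, and its density $q$ is not a translate of $f$;
\item[(b)] $X$ and $S$ are conditionally independent given $Y$.
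\end{enumerate}
Then $X$ is almost surely constant.
\end{lemma}

\begin{IEEEproof}
We may take $f$ and $q$ positive and finite everywhere. Let $\pi_x$ be the law of $S$ given $X=x$. By (a), for almost every $x$ we have $\pi_x*f=q$ a.e., and $\pi_x$ is not a point mass. By (b), for almost every $x$ and Lebesgue-almost every $y$,
\begin{equation}
\pi_x(ds)\,\frac{f(y-x-s)}{q(y-x)}=P(ds|y).
\end{equation}
Suppose that two values $x\neq x'$ have these properties, and put $d=x-x'$ and $\pi=\pi_x$. Then $\pi_{x'}=r\pi$ for some $0<r<\infty$. By Fubini's theorem, for $\pi$-almost every $s$,
\begin{equation}\label{ratio}
\frac{f(w-s)}{r(s)\,q(w)}=\frac{f(w+d-s)}{q(w+d)}\quad\text{for a.e. }w .
\end{equation}
Integrating~\eqref{ratio} against $\pi(ds)\,q(w)\,dw$ gives $\int r^{-1}d\pi=1$. Also $\int r\,d\pi=1$. Since $r+r^{-1}\geq2$ with equality only at $1$, we get $r=1$ $\pi$-almost everywhere.

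Put $\rho_k(z)=f(z+kd)/f(z)$ for $k\in\mathbb Z$. Now~\eqref{ratio} reads $\rho_1(w-s)=q(w+d)/q(w)$, and it holds for at least two values of $s$. Their difference is therefore a period of $\rho_1$, up to null sets. It is a period of every $\rho_k$, since $\rho_k$ is a product of translates of $\rho_1$ or of $1/\rho_1$.

As $f$ is integrable, $\sum_kf(z+kd)<\infty$ a.e., so $\rho_k\to0$ a.e. when $k\to\pm\infty$. For large $k$, each of the sets $\{\rho_k<1\}$ and $\{\rho_{-k}<1\}$ thus fills more than half of a period. But $\rho_{-k}(z+kd)=1/\rho_k(z)$, so the second set is a translate of $\{\rho_k>1\}$. This is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{decode}
In the additive model with $a>0$ and any $b\geq 0$,
\begin{equation}
I(\bX;\bX+\bZ_1)\leqa I(\bX;\bY).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $p$ be the local law and $m_2(p)$ its second moment. The means $\E m_2(p)$ are bounded in $n$, and the sets $\{m_2\leq M\}$ are weakly compact. Every subsequence therefore has a further subsequence along which $p$ converges in distribution to a random law $p_\infty$. It suffices to argue along the latter. We check that, almost surely, $(\sqrt aX,S)$ satisfies the hypotheses of Lemma~\ref{rigid} under $p_\infty$.

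The functional $\Phi(p)=D(P_{X,S+Z_2}\|P_X\otimes Q)$ is nonnegative and lower semicontinuous, and $\E\Phi(p)\to0$ by~\eqref{fresh}. Hence $\Phi(p_\infty)=0$ a.s. Since $C_2>0$, $Q$ is not a translate of the noise law. This gives (a).

For bounded Lipschitz functions $\alpha,\beta$, let
\begin{equation}
\begin{split}
\Psi(p)&=\E_p\bigl|\Cov_p(\alpha(X),\beta(S)|Y)\bigr|\\
&=\int\bigl|F_{\alpha\beta}-F_\alpha F_\beta/F_1\bigr|\,dy ,
\end{split}
\end{equation}
where $F_\gamma(y)=\int\gamma(x,s)f(y-\sqrt ax-s)\,dp$. Translation is continuous in $L^1$, so $p\mapsto F_\gamma$ is continuous from the weak topology to $L^1$ for bounded continuous $\gamma$. The integrand above is a Lipschitz function of the four $F$'s on the cone $|F_\gamma|\leq\|\gamma\|_\infty F_1$. Thus $\Psi$ is bounded and weakly continuous.

Replacing $\alpha(X_i)$ by $\alpha(\xi_i)$ changes $\E\Psi(p)$ by $o(1)$, by the power constraint. Pinsker's inequality and~\eqref{lossless} then give $\E\Psi(p)\to0$, so $\Psi(p_\infty)=0$ a.s. Letting $\alpha,\beta$ range over sines and cosines of rational frequency gives (b).

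By Lemma~\ref{rigid}, the $X$-marginal of $p_\infty$ is a.s. a point mass. Write $p_X$ for the $X$-marginal of $p$. By Lemma~\ref{cont}, the functional $\mathsf I_{Z_1}(p_X)1\{m_2(p)\leq M\}$ is bounded and upper semicontinuous, so its mean tends to $0$. The event $m_2(p)>M$ contributes at most $\E m_2(p)\sup_{t>M}(c+\log(1+t))/t$ to $\E\mathsf I_{Z_1}(p_X)$. Letting $M\to\infty$, we obtain
\begin{equation}\label{small}
\sum_{i\in A}I(X_i;V'_i|O_i)\leqa0 ,
\end{equation}
where $\bV'=\bX+\bZ'_1$ and $\bZ'_1$ is an independent copy of $\bZ_1$. By Lemma~\ref{cont} and Jensen's inequality, the $o(n)$ indices outside $A$ satisfy $\sum_{i\notin A}I(X_i;V'_i)\leqa0$. Therefore
\begin{subequations}
\begin{align}
I(\bX;\bV')&\leq I(\bX;\bY_{\!A},\xi_T)+I(\bX;\bV'|\bY_{\!A},\xi_T)\\
&\leqa I(\bX;\bY)+\sum_iI(X_i;V'_i|\bY_{\!A},\xi_T)\\
&\leqa I(\bX;\bY).
\end{align}
\end{subequations}
The last step uses~\eqref{small} and the fact that conditioning reduces the entropy of $V'_i$.
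\end{IEEEproof}

For $X$ with law in $\cP_1$, and with $X$, $S^*$ and the noises independent, define
\begin{equation}
I_1=I(X;X+Z_1),\quad I_2=I(X;\sqrt aX+S^*+Z_2).
\end{equation}
Note that $I_2$ depends on $S^*$ only through $Q$.

\begin{proposition}\label{additive}
In the additive model with $a>0$ and $b=0$,
\begin{equation}\label{addcorner}
C'_1=\max_{\cP_1}\ \min\{I_1,I_2\}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
For achievability, use i.i.d.\ random codebooks~\cite{EGK}. Receiver $2$ decodes $\bX$, subtracts it, and decodes $\bS$. The power constraints can be made strict by slightly perturbing the input laws, at a vanishing cost by Lemma~\ref{cont}.

For the converse, let $J$ be uniform on $\{1,\ldots,n\}$. Along a subsequence, $(X_J,S_J)$ converges in law to some $(X,\bar S)$, and the law of $X$ is in $\cP_1$. Divergence is convex, and it is superadditive against a product law, so
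\begin{equation}\label{limit}
D(P_{X_J,S_J+Z_2}\|P_{X_J}\otimes Q)\leq D_n/n\to0 .
\end{equation}
Hence $\bar S+Z_2$ has law $Q$ and is independent of $X$. By Fano's inequality and Lemma~\ref{cont},
\begin{equation}\label{one}
nR_1\leqa I(\bX;\bX+\bZ_1)\leq n\,\mathsf I_{Z_1}(P_{X_J})\leqa nI_1 .
\end{equation}
Also,
\begin{subequations}\label{two}
\begin{align}
nR_1&\leqa I(\bX;\bY)&&\text{(Lemma~\ref{decode})}\\
&=h(\bY)-h(\bS+\bZ_2)\\
&\leqa nh(Y_J)-nh(S^*+Z_2)&&\text{(Lemma~\ref{maxrate})}\\
&\leqa nI_2&&\text{(Lemma~\ref{cont})}
\end{align}
\end{subequations}
which proves~\eqref{addcorner}.
\end{IEEEproof}

\begin{remark}
For $\cX=\cS=\R$, Gaussian noises of variance $N$, and $0<a\leq1$, this is Costa's value $\frac12\log\bigl(1+\frac{aP_1}{P_2+N}\bigr)$. The proof has used no entropy power inequality, transportation inequality or I-MMSE relation.
\end{remark}

\section{Corner Points in Self-Decomposable Noise}

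The remaining Gaussian corner points are due to Sato~\cite{Sato78,Sato81} and to Han and Kobayashi~\cite{HK}. Rioul derives them from the DPI and the divisibility of the Gaussian law~\cite[Lemmas~3 and~4]{Rioul}. His two arguments extend to any \emph{self-decomposable} noise $Z$. This means that for each $0<t<1$, $Z$ has the law of $\sqrt t\,Z+Z'$ for some independent $Z'$. The channel $s\mapsto\sqrt t\,s+Z$ is then degraded with respect to $s\mapsto\sqrt{t'}s+Z$ whenever $t\leq t'$.

Gaussian, Laplace, logistic and Cauchy laws are self-decomposable. Every such law is infinitely divisible, so its characteristic function has no zero~\cite[Secs.~7 and~15]{KSato}. In particular the law of $S^*$ is unique.

\begin{proposition}\label{every}
In the additive model, suppose that $Z_1$ and $Z_2$ have the law of one self-decomposable variable $Z$. Let $b'=\min(b,1)$ and
\begin{equation}
I_3=h(X+\sqrt b\,S^*+Z)-h(\sqrt{b'}S^*+Z).
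\end{equation}
For all $a,b\geq0$,
\begin{equation}\label{allcorner}
C'_1=\max_{\cP_1}\ \min\{I_1,I_2,I_3\},
\end{equation}
where $I_2$ is omitted if $a=0$. Exchanging the users gives the other corner point.
\end{proposition}

\begin{IEEEproof}
For achievability, use the same codebooks as before. Receiver $2$ decodes $\bX$ first if $a>0$. If $b\leq1$, receiver $1$ treats $\bS$ as noise, and $I(X;V)=I_3$. If $b>1$, it decodes both codewords. The multiple-access constraints are then $R_1<I_1$, $R_1+R_2<I_3+C_2$, and $R_2<I(S^*;\sqrt bS^*+Z)$. The last bound is at least $C_2$ by the DPI.

For the converse, \eqref{one} remains valid because $I(\bX;\bV)\leq I(\bX;\bX+\bZ_1)$, and so does~\eqref{two} if $a>0$. Since the characteristic function of $Z$ has no zero, \eqref{limit} shows that $\bar S$ is a copy of $S^*$ independent of $X$. Thus
\begin{equation}
\begin{split}
nR_1&\leqa h(\bV)-h(\sqrt b\,\bS+\bZ)\\
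&\leqa nh(X+\sqrt b\,S^*+Z)-h(\sqrt{b'}\bS+\bZ),
\end{split}
\end{equation}
by Lemma~\ref{cont} for the first term and the DPI for the second. It remains to bound the last entropy from below. We have
\begin{subequations}
\begin{align}
nh(&\sqrt{b'}S_J+Z)-h(\sqrt{b'}\bS+\bZ)\notag\\
&=D\bigl(P_{\sqrt{b'}\bS+\bZ}\|P_{\sqrt{b'}S_J+Z}^{\otimes n}\bigr)\\
&\leq D\bigl(P_{\bS+\bZ}\|P_{S_J+Z}^{\otimes n}\bigr)&&\text{(DPI)}\\
&\leq nC_2-I(\bS;\bS+\bZ)\leqa0&&\text{(Lemma~\ref{maxrate})}
\end{align}
\end{subequations}
and $h(\sqrt{b'}S_J+Z)\to h(\sqrt{b'}S^*+Z)$ by Lemma~\ref{cont}. Hence $nR_1\leqa nI_3$.
\end{IEEEproof}

\begin{remark}
Each of $I_1,I_2,I_3$ is concave in the law of $X$, so~\eqref{allcorner} is a concave maximization. It covers the Gaussian interference channel with finite constellations, and also with peak limits, where $S^*$ is Smith's discrete input~\cite{Smith}.
\end{remark}

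\section{Almost Decodable Classes}

We turn to the finite model. Lemma~\ref{rigid} has no direct analogue here: two letters of sender $1$ may look different at receiver $2$ and yet lead to the same inference about $S$.

\begin{definition}[Classes]
For $s\in\cS$, write $x\sim_sx'$ if $W(y|x,s)/Q_x(y)$ and $W(y|x',s)/Q_{x'}(y)$ are proportional as functions of $y$. This is an equivalence relation, and $[x]_s\subset\cX$ denotes the class of $x$.
\end{definition}

\begin{lemma}\label{classes}
Let $Y$ be the output of $W$ for the inputs $(X,S)$.
\begin{enumerate}
\item[(a)] Suppose that $P_{Y|X}=Q_X$ a.s.\ and $I(X;S|Y)=0$. Then for every $s$ in the support of $S$, the support of $X$ lies in one class of $\sim_s$.
\item[(b)] Suppose that the conclusion of (a) holds, that $X$ and $S$ are independent, and that $I(S;Y|X)=C_2$. Then $P_{Y|X}=Q_X$ a.s.\ and $I(S;Y)=C_2$.
\end{enumerate}
\end{lemma}

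\begin{IEEEproof}
(a) For $x$ and $s$ in the respective supports and all $y$, we have $P(s|x)W(y|x,s)/Q_x(y)=P(s|y)>0$.

(b) The law $\pi$ of $S$ achieves the capacity of $W(\cdot|x,\cdot)$ for each $x$ in the support, so its output law is $Q_x$. For two such letters $x,x'$ and each $s$ with $\pi(s)>0$,
\begin{equation}
W(y|x,s)/Q_x(y)=r(s)\,W(y|x',s)/Q_{x'}(y).
\end{equation}
Summing against $\pi(s)Q_{x'}(y)$ gives $\sum\pi r=1$, and symmetrically $\sum\pi/r=1$. Hence $r=1$, so $P(s|x,y)$ does not depend on $x$. Thus $I(S;Y)=I(S;Y|X)-I(X;S|Y)=C_2$.
\end{IEEEproof}

Following~\cite[Sec.~4]{PW}, we compare $\bY$ with the output $\bY^*$ of the memoryless channel $x\mapsto Q_x$ driven by $\bX$. Marton's inequality~\cite{Marton} states that a law on $\cY^n$ at divergence $D$ from a product law can be coupled with it at mean Hamming distance at most $\sqrt{nD/2}$. Apply it for each value of $\bX$, and draw $\bY^*$ from the coupling given $(\bX,\bY)$. By the AM property, $\bY$ and $\bY^*$ differ in $o(n)$ places on average. Fano's inequality gives
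\begin{equation}\label{coupled}
H(\bY|\bY^*)\leqa0 .
\end{equation}

The Local Fork Lemma will reveal $[X_i]_s$ for the letter $s$ actually sent. We need it for every letter that could have been sent. The next lemma supplies this step, at the price of a slightly cleaner channel.

Fix $0<\tau<\min_{x,y}Q_x(y)$ and write $Q_x=(1-\tau)Q_x^++\tau/|\cY|$. Let $\bY^+$ be the output of the memoryless channel $x\mapsto Q^+_x$. We realize $\bX\to\bY^+\to\bY^*$ as a Markov chain, in which each letter of $\bY^+$ is replaced by a uniform letter with probability $\tau$.

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen~\cite{MOS}, which was applied to coding converses in~\cite{LHV}. On any finite product probability space, let $\mathsf R$ be the operator that resamples each coordinate independently with probability $\alpha$. If $\psi\geq0$, $0<\theta<1$ and $1-\alpha\leq(1-\theta)/(1+\theta)$, then
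\begin{equation}\label{rhc}
\E\bigl[(\mathsf R\psi)^{-\theta}\bigr]\leq1/\E\bigl[\psi^{\theta}\bigr].
\end{equation}

\begin{lemma}\label{boost}
Let $g$ and $B$ be functions of $\bX$. Suppose that a decoder of $g$ from $(\bY^*,B)$, which is allowed to abstain, gives a wrong answer with probability at most $\eta>0$. Suppose also that it gives the right answer with conditional probability at least $\delta>0$ given $\bX$, except on a set of values of $\bX$ of probability at most $\eta$. Then $g$ can be decoded from $(\bY^+,B)$ with error probability at most
\begin{equation}
\eta+\sqrt\eta+\eta^{\theta/2}/\delta,\qquad\theta=\tau/(2|\cY|).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\varphi_\gamma$ be the probability, given $(\bY^+,B)$, that the decoder answers $\gamma$. By the Markov property it is unchanged if $\bX$ is also given. The new decoder outputs a maximizer of $\varphi_\gamma$. Since $\E\sum_{\gamma\neq g}\varphi_\gamma\leq\eta$, its error probability is at most $\sqrt\eta+\P\{\varphi_g\leq\sqrt\eta\}$.

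Fix a non-exceptional value $\mathbf x$ of $\bX$, and let $\mathcal D$ be the set of values of $\bY^*$ on which the answer is right. Put $\alpha=\tau/|\cY|$. The kernel from $Y^+_i$ to $Y^*_i$ has all entries at least $\alpha$. It can therefore be written $(1-\alpha)N_i+\alpha Q_{x_i}$, where $N_i$ is a kernel that maps $Q^+_{x_i}$ to $Q_{x_i}$.

Under the product law $\prod_iQ^+_{x_i}$ we thus have $\varphi_g=\mathsf R\psi$, where $\psi=(\bigotimes_iN_i)1_{\mathcal D}$. Here $0\leq\psi\leq1$ and $\E\psi\geq\delta$. Inequality~\eqref{rhc} applies with $\theta=\alpha/2$ and gives $\E\varphi_g^{-\theta}\leq1/\delta$. Hence $\P\{\varphi_g\leq\sqrt\eta\,|\,\mathbf x\}\leq\eta^{\theta/2}/\delta$.
\end{IEEEproof}

\begin{lemma}\label{AD}
In the finite model there is a sequence $\delta_n\to0$ such that the vector $\bU$ with components
\begin{equation}
U_i=\bigl([X_i]_s:\ \P\{S_i=s\}\geq\delta_n\bigr)
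\end{equation}
is AD from $\bY^*$.
\end{lemma}

\begin{IEEEproof}
Let $K_i=[X_i]_{S_i}$. By Lemma~\ref{classes}(a), $H([X]_S|S)$ vanishes for every law of $(X,S)$ at which
\begin{equation}
\Delta=\E D(P_{Y|X}\|Q_X)+I(X;S|Y)
\end{equation}
vanishes. Both are continuous nonnegative functions on a compact simplex. For each $\epsilon>0$ there is therefore a constant $c_\epsilon$ with $H([X]_S|S)\leq\epsilon+c_\epsilon\Delta$. Applying this to the local law and using Lemma~\ref{fork}, we get $\sum_{i\in A}H(K_i|S_i,O_i)\leqa0$. Hence
\begin{equation}
\begin{split}
H(\bK|\bY)&\leq H(\bS|\bY)+H(\bX_T)\\
&\quad+\sum_iH(K_i|\bS,\bY,\bX_T)\leqa0 .
\end{split}
\end{equation}
By~\eqref{coupled}, $\bK$ is also AD from $\bY^*$.

Lemma~\ref{pin} now gives a set $T'$ with $|T'|=o(n)$, and positive numbers $\eta=\eta_n\to0$, such that $I(X_i;\bK|\bY^*,B)\leq\eta^3$ for all $i$, where $B=\bX_{T'}$. Let $\mu_i$ be the conditional law of $X_i$ given $(\bY^*,B)$. When $\bK$ is given as well, $X_i$ lies in $K_i$, so
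\begin{equation}\label{mass}
\eta^3\geq\E\bigl[-\log\mu_i(K_i)\bigr]\geq\E\bigl[1-\mu_i(K_i)\bigr].
\end{equation}

Fix $\delta>0$, take $n$ so large that $\eta<\min(\delta,1/2)$, and consider $i,s$ with $\P\{S_i=s\}\geq2\delta$. To decode $[X_i]_s$, answer the class of $\sim_s$ whose $\mu_i$-mass exceeds $1-\eta$, and abstain if there is none. The answer is wrong with probability at most $\eta$.

The answer is right whenever $S_i=s$ and $\mu_i(K_i)>1-\eta$. By~\eqref{mass}, the latter condition fails with probability at most $\eta^2$. It thus fails with conditional probability at most $\eta$ given $\bX$, outside a set of probability at most $\eta$. \emph{Since $S_i$ is independent of $\bX$}, the answer is right with conditional probability at least $2\delta-\eta\geq\delta$ outside that set.

By Lemma~\ref{boost} and Fano's inequality, $H([X_i]_s|\bY^+,B)\to0$ uniformly in these $i,s$. If $\bU$ is defined with the threshold $2\delta$, it follows that
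\begin{equation}
H(\bU|\bY^*)\leqa H(\bY^+|\bY^*)\leq n\bigl(h_2(\tau)+\tau\log|\cY|\bigr),
\end{equation}
where $h_2$ is the binary entropy. As $\tau$ is arbitrarily small, $H(\bU|\bY^*)=o(n)$ for each fixed $\delta$. A diagonal argument lets the threshold tend to zero.
\end{IEEEproof}

\section{Costa's Corner Point over Finite Alphabets}

In the modulo-$3$ example of~\cite{PW}, receiver $2$ decodes the whole interference. In general it only has to decode the classes of Lemma~\ref{AD}, which leads to an auxiliary variable.

\begin{proposition}\label{finite}
In the finite model,
\begin{equation}\label{fincorner}
\begin{split}
C'_1=\max\min\bigl\{&I(X;V|J),\\
&I(U;Y|J)+I(X;V|U,J)\bigr\},
\end{split}
\end{equation}
where the maximum is over all laws $p(j)p(u,x|j)p(s|j)$ such that $I(S;Y|U,J)=C_2$. It suffices that $J$ take $3$ values and that $U$ take $|\cX|+1$ values.
\end{proposition}

\begin{IEEEproof}
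Achievability is superposition coding with time sharing~\cite{HK,EGK}. Sender $1$ uses cloud centers $U$ at rate $R_c$ and satellites at rate $R_p$. Receiver $1$ treats $\bS$ as noise and needs $R_p<I(X;V|U,J)$ and $R_c+R_p<I(X;V|J)$. Receiver $2$ decodes the cloud center if $R_c<I(U;Y|J)$, and then decodes $\bS$ at any rate below $C_2$.

For the converse, use the matrix $G$ of~\eqref{degraded} to generate $V_i$ from $(X_i,Y_i)$ and $V^*_i$ from $(X_i,Y^*_i)$. Do this independently over $i$, with $V_i=V^*_i$ whenever $Y_i=Y^*_i$. Then $H(\bV|\bV^*)\leqa0$, and the channel from $\bX$ to $(\bY^*,\bV^*)$ is memoryless. By Fano's inequality,
\begin{equation}\label{finone}
nR_1\leqa I(\bX;\bV^*)\leq\sum_iI(X_i;V^*_i).
\end{equation}
Let $\tilde U_i=(\bU,\bV^*_{<i},\bY^*_{>i})$. Replacing $Y^*_i$ by $V^*_i$ one letter at a time gives the usual telescoping identity
\begin{multline}
I(\bX;\bV^*|\bU)-I(\bX;\bY^*|\bU)\\
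=\sum_i\bigl[I(X_i;V^*_i|\tilde U_i)-I(X_i;Y^*_i|\tilde U_i)\bigr].
\end{multline}
Since $\bU$ is a function of $\bX$ and $I(\bX;\bY^*)\leq\sum_iI(X_i;Y^*_i)$,
\begin{subequations}\label{fintwo}
\begin{align}
nR_1&\leqa H(\bU)+I(\bX;\bV^*|\bU)\\
&\leqa I(\bU;\bY^*)+I(\bX;\bV^*|\bU)\quad\text{(Lemma~\ref{AD})}\\
&=I(\bX;\bY^*)+I(\bX;\bV^*|\bU)-I(\bX;\bY^*|\bU)\\
&\leq\sum_i\bigl[I(\tilde U_i;Y^*_i)+I(X_i;V^*_i|\tilde U_i)\bigr].
\end{align}
\end{subequations}
By Carath\'eodory's theorem, we may reduce $\tilde U_i$ to $|\cX|+1$ values while keeping the law of $X_i$ and the $i$th summand. The reduction uses only conditional laws of $X_i$ that were already present.

Let $\omega_i$ be the pair formed by the law of $(\tilde U_i,X_i)$ and the law of $S_i$. These pairs lie in a fixed compact set $\Omega$. For $\omega\in\Omega$, take $S$ independent of $(U,X)$, and let $X'$ be a conditionally independent copy of $X$ given $U$, also independent of $S$. The two functions
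\begin{equation}
C_2-I(S;Y|X)\quad\text{and}\quad\P\{X'\not\sim_SX\}
\end{equation}
are continuous and nonnegative on $\Omega$. The average of the first over the $\omega_i$ tends to $0$, by Lemma~\ref{maxrate} and $I(\bS;\bY|\bX)\leq\sum_iI(S_i;Y_i|X_i)$. The second is at most $|\cS|\delta_n$ at each $\omega_i$, by the definition of $\bU$.

Let $\nu$ be a weak limit point of the empirical distributions of the $\omega_i$. Both functions vanish on the support of $\nu$. There, Lemma~\ref{classes}(b) applies conditionally on each value of $U$. It gives $I(S;Y|U)=C_2$, and it shows that $Y$ and $V$ have the same laws given $(U,X)$ as $Y^*$ and $V^*$. Passing to the limit in~\eqref{finone} and~\eqref{fintwo},
\begin{equation}
\begin{split}
C'_1&\leq\int I(X;V)\,d\nu,\\
C'_1&\leq\int\bigl[I(U;Y)+I(X;V|U)\bigr]\,d\nu .
\end{split}
\end{equation}
By Carath\'eodory's theorem, both integrals are reproduced by a law on three points of the support of $\nu$. These are the three values of $J$.
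\end{IEEEproof}

\begin{remark}
Let $\cX$ be a finite abelian group, $\cS\subset\cX$, $V=X$ and $Y=X+S+Z$, where $Z$ has full support. Let $S^*$ be an optimal input, and let $\Lambda$ be the subgroup of periods of $w\mapsto P_{S^*|S^*+Z=w}$. Then
\begin{equation}\label{group}
C'_1=\log|\cX|-H(S^*+Z\bmod\Lambda).
\end{equation}
Indeed, $I(X;S|Y)=I(X;X+Z)-I(X;Y)$ depends on an independent input $S$ only through the law of $S+Z$. The constraint in~\eqref{fincorner} therefore says, for each $j$, that $S$ is optimal and that $U$ determines $X\bmod\Lambda$. The second term of~\eqref{fincorner} is then at most $I(X;Y)+H(X|Y,X\bmod\Lambda)$, with equality for $U=X\bmod\Lambda$. This is concave and shift invariant in the law of $X$, so the uniform law is optimal and gives~\eqref{group}. The example of~\cite{PW} has $\cX=\mathbb Z_3$ and $\Lambda=\{0\}$.
\end{remark}

\section{When Positivity Fails}

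Proposition~\ref{additive} is easily seen to fail for bounded noise. Take noises uniform on $[0,1]$, $\cX=\{0,1\}$, $\cS=\{0,2\}$, $a=1/4$, $b=0$ and large powers. Both users achieve $\log2$ without coding, whereas $I_2\leq\frac12\log2$.

In that example a Han--Kobayashi scheme is still optimal. Nair, Xia and Yazdanpanah~\cite{NXY} showed that two-letter codes can enlarge the Han--Kobayashi region. The next example shows that this can happen at Costa's corner itself. Its repetition pattern is in the spirit of blind interference alignment~\cite{Jafar}.

\begin{proposition}\label{counter}
For every prime power $q$ there is a finite deterministic {\sf Z}-channel with $C_2=\log q$ and $C'_1\geq\frac32\log q$, for which the right side of~\eqref{fincorner} is at most $\log(9q)$, whatever the cardinalities of $U$ and $J$. In particular, \eqref{fincorner} fails for $q>81$.
\end{proposition}

\begin{IEEEproof}
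Let $S=(s_1,s_2)\in\mathbb F_q^2$ and $X=(m,t,x_0,x_1)\in\{0,1\}\times\mathbb F_q^3$. With $\lambda=s_1+ts_2$, define
\begin{equation}
Y=\begin{cases}(\lambda,\ x_0+\lambda x_1)&\text{if }m=0,\\
(t,\ s_2+x_0+\lambda x_1)&\text{if }m=1.\end{cases}
\end{equation}
Let $V$ be an erasure symbol if $m=0$, and $V=(t,x_0,x_1)$ if $m=1$. For each value of $X$, $Y$ takes at most $q$ values, so $C_2\leq\log q$.

Let sender $2$ send each letter twice. Let sender $1$ send each triple $(t,x_0,x_1)$ twice, first with $m=0$ and then with $m=1$. Receiver $2$ reads $\lambda$ and $t$, obtains $s_2$ by subtraction, and computes $s_1=\lambda-ts_2$. This achieves $(\frac32\log q,\log q)$ without error.

Now fix a value of $J$ in~\eqref{fincorner}. The constraint reads
\begin{equation}
\log q=I(S;Y|U)=H(Y|X)-I(X;S|Y,U).
\end{equation}
Hence $Y$ is uniform on $q$ values given $X$, and $I(X;S|Y,U)=0$. In particular $S$ is not constant, so $s_1+ts_2$ is almost surely constant for at most one value $t=t_0$. Let $E=0$ if $m=0$, $E=2$ if $m=1$ and $t=t_0$, and $E=1$ otherwise.

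Consider two letters with $m=1$ and the same $t$, both possible for one value of $U$. They have the same $q$ outputs, and each output gives the same conditional law of $S$ for both. They therefore map each possible $S$ to the same output, so they agree in $x_0+\lambda x_1$ for every possible $\lambda$. If $t\neq t_0$, there are at least two such $\lambda$, and the letters coincide. If $t=t_0$, at most $q$ letters are possible given $U$. We have
\begin{multline}
I(U;Y)+I(X;V|U)\\\leq2H(E)+I(U;Y|E)+H(V|U,E),
\end{multline}
and we bound the last two terms for each value of $E$.

Given $E=0$, $V$ is constant and $I(U;Y)\leq H(Y)-H(Y|X)\leq\log q$. Given $E=1$ or $E=2$, the second component of $Y$ is uniform and independent of $(U,X)$. For $E=1$ the two terms therefore add up to $I(U;t)+H(t|U)\leq\log q$. For $E=2$ the first term is $0$ and the second is at most $\log q$. The total is at most $2\log3+\log q$.
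\end{IEEEproof}

\section{Conclusion}

Costa's corner point has been determined for additive {\sf Z}-channels with a positive noise density, under mild integrability conditions, and for finite {\sf Z}-channels with positive transition probabilities to the interfered receiver. The argument rests on the lack of margin of a code at capacity, which turns the Fork Lemma into a statement about single letters. Positivity then fixes what the interfered receiver must learn about the interference, and it cannot be dropped in either model. The opposite corner has been obtained only for additive channels with a common self-decomposable noise law. Since the proofs use compactness, they give no explicit bound on the boundary near the corner.

\end{document}
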